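# Linear Constraints Have an Additive Cost in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone, $L$-Lipschitz variational inequalities with $m$ linear constraints over a compact convex set $\mathcal X\subset\mathbb R^n$ of radius $D$, accessed through its projection. The multipliers range over a convex body, and $V$ bounds the variation of the constraint term. Put $K=LD^2/\varepsilon$ and $M=m\ln(2+V/\varepsilon)$. We give an alternating direction method that reaches gap $\varepsilon$ with $O(1+K)$ function values, $O(K+M)$ projections and $O(M)$ multiplier updates. For deterministic methods, $m\ge2$, small $\varepsilon$ and large $n$, the first two counts are optimal, each even if the other oracle is free. Under strong monotonicity the convergence is linear, with no error bound assumption. These counts do not charge for integration in $\mathbb R^m$. For equality or inequality constraints, a second method avoids integration: it uses $O(K+M^2)$ ordinary projection steps and $n\cdot\mathrm{poly}(M)$ further arithmetic operations. We also prove an additive evaluation bound for arbitrary norms and nonlinear coupling.

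**Keywords.** Variational inequalities; Alternating direction method; Cutting planes; Oracle complexity.

**AMS Subject Classification:** 90C33, 90C25, 90C60

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, let $f$ be monotone and $L$-Lipschitz on $\mathcal X$, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. We seek $x^*\in S$ with
$$f(x^*)^\top(x-x^*)\ge0\quad\forall x\in S,\tag{1}$$
where $S=\{x\in\mathcal X: Ax=b\}$ or $S=\{x\in\mathcal X: Ax\ge b\}$. Introducing multipliers gives the structured problem VI$(F,\mathcal U)$: find $u^*\in\mathcal U$ with $F(u^*)^\top(u-u^*)\ge0$ for all $u\in\mathcal U$, where
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathcal Y.$$
We allow $\mathcal Y$ to be any convex body, that is, a compact convex set with nonempty interior. For the two choices of $S$ one takes $\mathcal Y=\mathcal Y_R$, the ball of radius $R$ about $0$ or its nonnegative part, respectively.

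The accuracy of $\hat u=(\hat x,\hat y)\in\mathcal U$ is measured by
$$\operatorname{Gap}(\hat u)=\sup_{u\in\mathcal U}F(u)^\top(\hat u-u).$$
If $\mathcal Y=\mathcal Y_R$ and $\operatorname{viol}(\hat x)$ is the norm of the constraint violation, expanding the product gives $f(x)^\top(\hat x-x)+R\operatorname{viol}(\hat x)\le\operatorname{Gap}(\hat u)$ for all $x\in S$.

The decomposition method of Gabay and Mercier [2] solves a variational inequality at every iteration. Han [3] and Liu [1] replace these subproblems by values of $f$, projections onto simple sets and matrix-vector products. Liu proves convergence for a general $\mathcal Y$, without a rate. The question behind these methods is how much the linear constraints must cost, compared with the problem on $\mathcal X$ alone. That problem takes $O(K)$ steps, where $K=LD^2/\varepsilon$ and $D$ is the radius of $\mathcal X$ [4].

There are two standard answers. A suitably scaled extragradient method for $F$ takes $O(K+\|A\|DR/\varepsilon)$ steps [4]. The corresponding lower bounds of Ouyang and Xu [5] require $m$ to grow with the number of steps. Alternatively, one can work on $S$ and compute each projection by cutting planes in the multiplier. This multiplies the number of projections onto $\mathcal X$ by $m$ and a logarithm.

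Nested schemes with such a product bound were developed by Xu [6] for convex programs and by Gladin et al. [7] for saddle problems. Fomin and Gasnikov [8] recently showed that the inner problems need not be solved accurately. These three papers concern convex or convex-concave functions, whereas our $f$ need not have a potential. Rodomanov and Nesterov [9] combine the subgradient and ellipsoid methods to obtain essentially the better of their two rates on one block of variables.

We show that the two costs add. Let $V$ bound the variation of $(Ax-b)^\top y$ over $y\in\mathcal Y$, and put $M=m\ln(2+V/\varepsilon)$.

| Method | Values of $f$ | Projections onto $\mathcal X$ |
|---|---|---|
| Extragradient on $\mathcal U$ | $K+\lVert A\rVert DR/\varepsilon$ | $K+\lVert A\rVert DR/\varepsilon$ |
| Nested cutting planes | $K$ | $Km$, up to logarithms |
| Theorem 3.1 | $1+K$ | $K+M$ |
| Theorem 3.3 (no integration) | $K+M^2$ | $K+M^2$ |
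| Lower bound (Corollary 4.1) | $K$ | $K+M$ |

Absolute constants are omitted. The lower bound concerns deterministic methods in large dimension, with $m\ge2$ and small $\varepsilon$. Theorem 3.1 does not charge for integrals over $\mathcal Y$, while Theorem 3.3 counts all arithmetic. Theorem 3.2 treats strongly monotone $f$, and Theorem 3.4 treats general norms and nonlinear coupling.

The idea is to keep a primal candidate for every possible multiplier, and to query the average of the candidates under a log-concave weight. The candidates are concentrated in each fixed direction, with no loss in $m$. One step therefore makes progress for a constant fraction of all multipliers. Moreover, the averages have bounded quadratic variation, so $f$ rarely has to be evaluated again.

Several ingredients are borrowed. The basic step is the primal part of Liu's direction [1], which is Tseng's step [10]. Lemma 3.2 uses the separators of projective splitting [11, 12]. Minimizing a fixed distance over accumulated cuts is the device of Haugazeau-type methods [13], and our final averages are accuracy certificates [14]. Lemma 3.3 adapts the classical argument that marginals preserve strong log-concavity [15]. Algorithm 3.2 uses Shor's space dilation, in the spirit of [9].

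Section 2 collects the tools. Section 3 presents the methods and their analysis, Section 4 gives the worst-case examples, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean unless stated otherwise. The projection $P_{\mathcal X}$ is nonexpansive and satisfies
$$(v-P_{\mathcal X}[v])^\top(x-P_{\mathcal X}[v])\le0\quad\forall x\in\mathcal X.\tag{2}$$

**Lemma 2.1** (Prékopa [16]). If $g(t,y)$ is log-concave, then so is $t\mapsto\int g(t,y)\,dy$.

**Lemma 2.2** (Grünbaum's inequality, see [17]). Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.

**Assumptions.**

- A point $c_0\in\mathcal X$ is known, and $\|x-c_0\|\le D$ on $\mathcal X$.
- On $\mathcal X$, the mapping $f$ is $L$-Lipschitz and $(f(x)-f(x'))^\top(x-x')\ge\mu\|x-x'\|^2$, with $\mu\ge0$.
- $(Ax-b)^\top(y-y')\le V$ for all $x\in\mathcal X$ and $y,y'\in\mathcal Y$.

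The constants, $A$, $b$ and $\mathcal Y$ are known, while $f$ and $P_{\mathcal X}$ are oracles. A *multiplier update* uses one product with $A$ and one with $A^\top$. We write $\beta=1/L$. For $\bar u=(\bar x,y_k)$, direct expansion gives
$$F(u)^\top(\bar u-u)=(f(x)-A^\top y_k)^\top(\bar x-x)+(A\bar x-b)^\top(y_k-y).\tag{3}$$

**Definition 2.1.** Fix $\eta>0$, and let $z$ range over a finite-dimensional normed space with dual norm $\|\cdot\|_*$. An affine function
$$\ell(z,y)=\ell(z_k,y_k)+d^\top(z_k-z)+w^\top(y_k-y)$$
is a *$\lambda$-cut* at $(z_k,y_k)$ if $\ell(z_k,y_k)\le\eta/2-\|d\|_*^2/(2\lambda)$ and $w^\top(y-y')\le V$ for all $y,y'\in\mathcal Y$.

Put $\gamma=\sqrt{\eta/\lambda}$. The arithmetic-geometric mean inequality gives
$$\ell(z,y)\ge\eta\ \Longrightarrow\ d^\top(z_k-z)+w^\top(y_k-y)\ge\max\{\eta/2,\ \gamma\|d\|_*\}.\tag{4}$$

## 3 Main results

We begin with two ways of producing cuts. The first takes many primal steps at one multiplier. The second uses one pair of function values for many multipliers.

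**Lemma 3.1.** Let $x_k\in\mathbb R^n$, $y_k\in\mathcal Y$ and $v_0=P_{\mathcal X}[x_k]$. For $0\le j<J$ put
$$\bar v_j=P_{\mathcal X}[v_j-\beta(f(v_j)-A^\top y_k)],\qquad v_{j+1}=P_{\mathcal X}[\bar v_j+\beta(f(v_j)-f(\bar v_j))].\tag{5}$$
Let $\bar x=J^{-1}\sum_j\bar v_j$ and $\bar u=(\bar x,y_k)$. Then
$$\ell(x,y)=\frac L{2J}\left(\|x_k-x\|^2-\|v_J-x\|^2\right)+(A\bar x-b)^\top(y_k-y)$$
is an $(L/J)$-cut at $(x_k,y_k)$, and $F(u)^\top(\bar u-u)+\mu\|\bar x-x\|^2\le\ell(u)$ for all $u\in\mathcal U$.

**Proof.** The function is affine, with $d=(L/J)(x_k-v_J)$ and $\ell(x_k,y_k)=-J\|d\|^2/(2L)$. So it is a cut.

Put $r=v_j-\bar v_j$ and $g=r-\beta(f(v_j)-f(\bar v_j))$. From $\|g-r\|\le\|r\|$ we get $g^\top r\ge\|g\|^2/2$. For $x\in\mathcal X$, inequality (2) and $v_{j+1}=P_{\mathcal X}[v_j-g]$ give
$$\begin{aligned}\beta(f(\bar v_j)-A^\top y_k)^\top(\bar v_j-x)&\le g^\top(\bar v_j-x)\le g^\top(v_j-x)-\tfrac12\|g\|^2\\&\le\tfrac12\|v_j-x\|^2-\tfrac12\|v_{j+1}-x\|^2.\end{aligned}$$
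The left side is at least $\beta[(f(x)-A^\top y_k)^\top(\bar v_j-x)+\mu\|\bar v_j-x\|^2]$. Average over $j$, and use $\|v_0-x\|\le\|x_k-x\|$ and (3). ∎

For the second cut the primal variable is $z=(x,p)$, where $p$ stands for the unknown vector $\beta f(x)$. The *anchor* at $z^0=(x^0,p^0)$ is the pair $(a,s)$ given by
$$v=P_{\mathcal X}[x^0],\quad a=P_{\mathcal X}\left[x^0-\tfrac12(\beta f(v)-p^0)\right],\quad s=p^0+2(x^0-a)+\beta(f(a)-f(v)).$$
It costs two function values and two projections, and does not involve the multiplier.

**Lemma 3.2.** Let $y_k\in\mathcal Y$, and let $z_k=(x_k,p_k)$ satisfy $\|z_k-z^0\|\le\Delta:=\sqrt{\eta/(16L)}$. Put $\bar x=P_{\mathcal X}[x_k-p_k+\beta A^\top y_k]$, $\bar r=x_k-\bar x$ and $\bar u=(\bar x,y_k)$. Then
$$\ell(x,p,y)=L(p-p_k+\bar r)^\top(\bar x-x)+L(p-s)^\top(x-a)+(A\bar x-b)^\top(y_k-y)$$
is a $4L$-cut at $(z_k,y_k)$, and $F(u)^\top(\bar u-u)+\mu\|a-x\|^2\le\ell(x,\beta f(x),y)$ for all $u\in\mathcal U$.

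**Proof.** For $x\in\mathcal X$, inequality (2) gives
$$(\bar r-p_k+\beta A^\top y_k)^\top(\bar x-x)\ge0,\qquad(s-\beta f(a))^\top(x-a)\le0.$$
Hence at $p=\beta f(x)$ the first term of $\ell$ is at least $(f(x)-A^\top y_k)^\top(\bar x-x)$, and the second is at least $\mu\|x-a\|^2$. With (3), this proves the last assertion.

The products $p^\top x$ cancel, so $\ell$ is affine. With $e=s-p_k$ and $r=x_k-a$,
$$d=L(e+\bar r,\ \bar r-r),\qquad\ell(z_k,y_k)=-L(\|\bar r\|^2+e^\top r).$$
We have $\|s-p^0-2(x^0-a)\|\le\|a-v\|\le\|a-x^0\|$, and therefore $\|e-2r\|\le\|r\|+4\Delta$. Squaring gives $4e^\top r\ge\|e\|^2+2\|r\|^2-32\Delta^2$. Thus
$$\|d\|^2\le L^2(4\|\bar r\|^2+2\|e\|^2+2\|r\|^2)\le8L^2(\|\bar r\|^2+e^\top r+8\Delta^2).$$
This says that $\ell(z_k,y_k)\le\eta/2-\|d\|^2/(8L)$. ∎

We now choose the points at which cuts are made.

**Algorithm 3.1** (Averaged alternating direction method)

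*Step 0.* Take a compact convex set $Q$ and a continuous function $\omega:Q\to[0,\Omega]$ with minimum $0$ that is $1$-strongly convex in the given norm. Take a convex body $Y\subset\mathcal Y$, a procedure producing $\lambda$-cuts, and $B\ge\max\{1,12\lambda\Omega/\eta\}$. Set $\tau=2\Omega/B$, $\mathcal C_1=Q\times Y$ and $k=1$.

*Step 1.* Let
$$\phi_k(y)=\min\{\omega(z):(z,y)\in\mathcal C_k\},\qquad Z_k=\int e^{-\phi_k(y)/\tau}dy,$$
with $\min\emptyset=+\infty$. Denote the unique minimizer by $\zeta_k(y)$. If $Z_k\le e^{-B}\operatorname{vol}Y$, go to Step 3.

*Step 2.* Set
$$(z_k,y_k)=Z_k^{-1}\int(\zeta_k(y),y)\,e^{-\phi_k(y)/\tau}dy.$$
Compute a $\lambda$-cut $\ell_k$ at this point and put $\mathcal C_{k+1}=\mathcal C_k\cap\{\ell_k\ge\eta\}$. Increase $k$ and return to Step 1.

*Step 3.* Return the concave function $\Psi(y)=\max_{z\in Q}\min_j\ell_j(z,y)$ and convex weights $\theta_j$ with
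$$\max_{Q\times Y}\sum_j\theta_j\ell_j=\max_Y\Psi.\tag{6}$$

The weights exist by the minimax theorem. Only the computation of $\ell_k$ calls the oracles. The next lemma is the concentration estimate on which the analysis rests.

**Lemma 3.3.** Whenever Step 2 is executed, every vector $d$ satisfies
$$\int\exp\Big(-\frac1\tau\min_{z:(z,y)\in\mathcal C_k}\{\omega(z)+d^\top(z-z_k)\}\Big)dy\le Z_k\exp\Big(\frac{\|d\|_*^2}{2\tau}\Big).\tag{7}$$

**Proof.** Assume $d\ne0$, and write $\xi(z)=d^\top(z-z_k)/\|d\|_*$. This function is affine and $1$-Lipschitz, so $\omega-\xi^2/2$ is convex. Hence
$$\omega(z)+t\,d^\top(z-z_k)+\tfrac12t^2\|d\|_*^2=\left(\omega-\tfrac12\xi^2\right)+\tfrac12(\xi+t\|d\|_*)^2$$
is jointly convex in $(t,z)$. Its minimum $\varphi(t,y)$ over the slice of $\mathcal C_k$ at $y$ is jointly convex in $(t,y)$. By Lemma 2.1, $\Phi(t)=-\tau\ln\int e^{-\varphi(t,y)/\tau}dy$ is convex.

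On a nonempty slice the minimizer at $t=0$ is unique, so Danskin's theorem gives $\partial_t\varphi(0,y)=d^\top(\zeta_k(y)-z_k)$. Since $Q$ is compact, the difference quotients near $0$ are uniformly bounded. We may therefore differentiate under the integral, and the definition of $z_k$ gives $\Phi'(0)=0$. Thus $\Phi(1)\ge\Phi(0)$, which is (7). ∎

**Lemma 3.4.** Algorithm 3.1 has the following properties.

(a) It makes at most $\lceil3B\rceil$ cuts.

(b) Along every increasing sequence of its iterations, $\sum_i\|z_{k_{i+1}}-z_{k_i}\|^2\le4\Omega$.

(c) $\operatorname{vol}\{y\in Y:\Psi(y)\ge\eta\}\le e^{-B/2}\operatorname{vol}Y$.

(d) If $Y=\mathcal Y$ and $B>2m\ln(1+V/\eta)$, then $\max_Y\Psi\le2\eta$.

**Proof.** (a) Let $d,w$ be the coefficients of $\ell_k$, and let $H=\{y:w^\top(y_k-y)\le0\}$. The density $e^{-\phi_k/\tau}/Z_k$ is log-concave with mean $y_k$. By Lemma 2.2 and $\phi_{k+1}\ge\phi_k$, the complement of $H$ contributes at most $(1-e^{-1})Z_k$ to $Z_{k+1}$.

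If $d=0$, then $H$ contributes nothing, by (4). Otherwise put $d'=\gamma d/\|d\|_*$. By (4), $d'^\top(z-z_k)\le-\gamma^2$ whenever $(z,y)\in\mathcal C_{k+1}$ and $y\in H$. So on $H$,
$$\phi_{k+1}(y)\ge\gamma^2+\min_{z:(z,y)\in\mathcal C_k}\{\omega(z)+d'^\top(z-z_k)\}.$$
By (7), $H$ contributes at most $e^{-\gamma^2/(2\tau)}Z_k\le e^{-3}Z_k$. Hence
$$Z_{k+1}\le(1-e^{-1}+e^{-3})Z_k\le e^{-1/3}Z_k.$$
Since $Z_1=\operatorname{vol}Y$, this proves (a).

(b) Let $k<j$ be two iterations. The point $\zeta_j(y)$ is feasible in the minimum in (7). Jensen's inequality therefore gives
$$Z_ke^{\|d\|_*^2/(2\tau)}\ge\int e^{-[\phi_j(y)+d^\top(\zeta_j(y)-z_k)]/\tau}dy\ge Z_j\,e^{d^\top(z_k-z_j)/\tau}.$$
Optimizing over $d$ yields $\|z_j-z_k\|^2\le2\tau\ln(Z_k/Z_j)$. These bounds telescope to at most $2\tau B=4\Omega$, because $Z_j>e^{-B}Z_1$ whenever Step 2 is executed.

(c) At termination, $\Psi(y)\ge\eta$ means that the slice at $y\in Y$ is nonempty. There $e^{-\phi_k(y)/\tau}\ge e^{-\Omega/\tau}=e^{-B/2}$. Now use the stopping test.

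(d) Suppose that $\ell_j(z^\circ,y^\circ)>2\eta$ for all $j$ at some point of $Q\times\mathcal Y$. With $\delta=\eta/(\eta+V)$,
$$\ell_j(z^\circ,y)\ge2\eta-\delta V\ge\eta\quad\text{for all }j\text{ and all }y\in Y':=y^\circ+\delta(\mathcal Y-y^\circ).\tag{8}$$
Since $\operatorname{vol}Y'=\delta^m\operatorname{vol}\mathcal Y$, this contradicts (c). ∎

**Lemma 3.5.** Let $c\in\mathcal X$, $\varrho,\eta>0$, $B\ge1$ and $K_0=L\varrho^2/\eta$. For any convex body $Y\subset\mathcal Y$, Algorithm 3.1 can be run with $O(1+K_0)$ function values, $O(K_0+B)$ projections and $O(B)$ multiplier updates. The run provides points $\bar u_k\in\mathcal U$ and $\tilde x_k\in\mathcal X$ with
$$F(u)^\top(\bar u_k-u)+\mu\|\tilde x_k-x\|^2\le\ell_k(z(x),y)\quad\forall u\in\mathcal U,\tag{9}$$
where $z(x)$ does not depend on $k$ and lies in $Q$ whenever $\|x-c\|\le\varrho$.

**Proof.** Suppose first that $B<48K_0$. Let $Q$ be the ball of radius $\varrho$ about $c$, with $\omega(x)=\|x-c\|^2/2$, $\Omega=\varrho^2/2$ and $z(x)=x$. Use Lemma 3.1 with $J=\lceil6K_0/B\rceil$ and $\tilde x_k=\bar x$. The condition in Step 0 holds, and there are $O(BJ)=O(K_0)$ oracle calls.

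Now let $B\ge48K_0$. Put $z(x)=(x,\beta f(x))$. Let $Q$ be the product of the balls of radius $\varrho$ about $c$ and $\beta f(c)$, with $\omega(z)=\|z-z(c)\|^2/2$ and $\Omega=\varrho^2$. Use Lemma 3.2 with $\tilde x_k=a$. The condition in Step 0 holds again.

Compute an anchor at $z_1$, and replace it by an anchor at $z_k$ only when $z_k$ is farther than $\Delta$ from the last anchor location. By Lemma 3.4(b), there are at most $4\Omega/\Delta^2=64K_0$ replacements. Apart from the anchors, each cut costs one projection and no function value. ∎

**Theorem 3.1.** Under the Assumptions, a deterministic method finds $\hat u\in\mathcal U$ with $\operatorname{Gap}(\hat u)\le\varepsilon$ using $O(1+K)$ values of $f$, $O(K+M)$ projections onto $\mathcal X$ and $O(M)$ multiplier updates. The implied constants are absolute.

**Proof.** Apply Lemma 3.5 with $c=c_0$, $\varrho=D$, $\eta=\varepsilon/2$, $Y=\mathcal Y$ and $B=1+2m\ln(1+V/\eta)$. Put $\hat u=\sum_k\theta_k\bar u_k$. By (9), (6) and Lemma 3.4(d),
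$$F(u)^\top(\hat u-u)\le\sum_k\theta_k\ell_k(z(x),y)\le2\eta\quad\forall u\in\mathcal U.\qquad∎$$

If $\mu>0$, all solutions of VI$(F,\mathcal U)$ have the same primal part $x^*$. It solves (1) when $\mathcal Y=\mathcal Y_R$ contains a Lagrange multiplier.

**Theorem 3.2.** Suppose in addition that $\mu>0$ and $0<\varepsilon\le D/2$. Put
$$n_0=\lceil\log_2(D/\varepsilon)\rceil,\qquad M_0=m\ln\left(1+\frac{12V}{\mu\varepsilon^2}\right).$$
A point of $\mathcal X$ within distance $\varepsilon$ of $x^*$ can be found with $O(n_0L/\mu)$ function values, $O((L/\mu+m)n_0+M_0)$ projections and $O(mn_0+M_0)$ multiplier updates.

**Proof.** Fix a solution $(x^*,y^*)$, and let $Y^*=y^*+e^{-M_0/m}(\mathcal Y-y^*)$. Starting from $(c,\varrho,Y)=(c_0,D,\mathcal Y)$, we maintain $\|c-x^*\|\le\varrho$ and $Y\supset Y^*$. While $\varrho>\varepsilon$, apply Lemma 3.5 with $\eta=\mu\varrho^2/12$ and $B=4m+4M_0/n_0$. By (9),
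$$\ell_k(z(x^*),y^*)\ge\mu\|\tilde x_k-x^*\|^2\ge0.\tag{10}$$

If $\max_Y\Psi\le3\eta$, then (6) and (10) show that $\sum_k\theta_k\tilde x_k$ is within $\varrho/2$ of $x^*$. Take this point as the new $c$ and halve $\varrho$. This happens at most $n_0$ times.

Otherwise $\Psi(y^\circ)>3\eta$ for some $y^\circ\in Y$, and we replace $Y$ by $Y_+=\{y\in Y:\Psi(y)\ge-\eta\}$. This compact convex set contains $Y^*$, by (10) and $e^{-M_0/m}V\le\eta$. By concavity, $\Psi\ge\eta$ on $(y^\circ+Y_+)/2$. Lemma 3.4(c) then gives
$$\operatorname{vol}Y_+\le2^me^{-B/2}\operatorname{vol}Y\le e^{-B/4}\operatorname{vol}Y.$$
Since $\operatorname{vol}Y^*=e^{-M_0}\operatorname{vol}\mathcal Y$, this happens at most $4M_0/B\le n_0$ times.

There are thus at most $2n_0$ runs, each with $K_0=12L/\mu$. ∎

**Remark 3.1.** Theorem 3.2 needs no rank condition on $A$, no polyhedrality of $\mathcal X$ and no error bound.

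We next replace the integrals by rank-one updates. Let $\mathcal Y=\mathcal Y_R$, and let $Q$ be the ball of radius $D$ about $c_0$. The method stores a matrix $W_k\in\mathbb R^{(n+m)\times m}$, whose last $m$ rows form a matrix $\Gamma_k$. These represent
$$\Sigma_k=\operatorname{diag}(\sigma^2I_n,0)+W_k\Gamma_k^{-1}W_k^\top.$$

**Algorithm 3.2** (Alternating direction method with space dilation)

*Step 0.* Put $\eta=\varepsilon/3$ and $\delta=\eta/(\eta+V)$. Let $N$ be the least integer exceeding $(36m\ln(7/\delta))^2$, and set
$$J=\Big\lceil\frac{36LD^2}{\eta N}\Big\rceil,\quad\sigma^2=\frac{4D^2}N,\quad\alpha=\frac1{1+\sqrt{3N}},\quad u_1=(c_0,0),\quad W_1=\frac{4R^2}N\begin{pmatrix}0\\I_m\end{pmatrix}.$$
Perform Steps 1 and 2 for $k=1,\dots,N$.

*Step 1.* If $y_k\in\mathcal Y$, compute $\ell_k$ and $\bar u_k$ at $u_k=(x_k,y_k)$ by Lemma 3.1, and let $g_k=(d_k,w_k)$ be the coefficients of $\ell_k$. Otherwise put $g_k=(d_k,w_k)=(0,\ y_k-P_{\mathcal Y}[y_k])$. If $g_k=0$, go to Step 3.

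*Step 2.* With $h=(h_x,h_y)=\Sigma_kg_k/(g_k^\top\Sigma_kg_k)^{1/2}$, set
$$u_{k+1}=u_k-h,\qquad W_{k+1}=W_k-\alpha hh_y^\top.$$

*Step 3.* Over the indices with $y_k\in\mathcal Y$, find convex weights that minimize $\max_{Q\times\mathcal Y}\sum\theta_k\ell_k$ to within $\eta$. Return $\hat u=\sum\theta_k\bar u_k$.

**Theorem 3.3.** Under the Assumptions with $\mathcal Y=\mathcal Y_R$, Algorithm 3.2 returns $\hat u\in\mathcal U$ with $\operatorname{Gap}(\hat u)\le\varepsilon$. It uses $O(K+M^2)$ function values and projections, and $O(nK+nM^4)+\mathrm{poly}(M)$ further operations in real arithmetic with square roots.

**Proof.** Write $\hat g=g_k/(g_k^\top\Sigma_kg_k)^{1/2}$ and $\Sigma'=\Sigma_k-\alpha hh^\top$. Then
$$(1-\alpha)\Sigma_k\preceq\Sigma'\preceq\Sigma_k,\qquad\Sigma'^{-1}=\Sigma_k^{-1}+\hat g\hat g^\top/\sqrt{3N}.$$
The matrices $\Sigma_{k+1}$ and $\Sigma'$ have the same last $m$ columns. The Schur complement of the lower right block is $\sigma^2I$ in both $\Sigma_k$ and $\Sigma_{k+1}$. Since Schur complements are monotone,
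$$0\prec\Sigma'\preceq\Sigma_{k+1}\preceq\Sigma'+\operatorname{diag}(\alpha\sigma^2I,0).\tag{11}$$
Also $\det\Gamma_{k+1}=(1-\alpha\vartheta_k)\det\Gamma_k$, where
$$\vartheta_k=h_y^\top\Gamma_k^{-1}h_y=1-\frac{\sigma^2\|d_k\|^2}{g_k^\top\Sigma_kg_k}\in[0,1].$$

The index set in Step 3 contains $k=1$. Suppose that the minimum there exceeds $2\eta$. By the minimax theorem and (8), there are $x^\circ\in Q$ and a set $Y'\subset\mathcal Y$ of volume $\delta^m\operatorname{vol}\mathcal Y$ such that every computed $\ell_k$ is at least $\eta$ on $\{x^\circ\}\times Y'$. Fix $u$ in this set.

Here $\gamma^2=\eta J/L\ge9\sigma^2$. By (4), or by (2) for $\mathcal Y$ when $y_k\notin\mathcal Y$, the number $g_k^\top(u_k-u)$ is positive and at least $3\sigma\|d_k\|$. So all $N$ iterations are performed, and
$$t_k:=\hat g^\top(u_k-u)\ge3\sqrt{1-\vartheta_k}\ge3(1-\vartheta_k).$$

Let $\Pi_k=(u_k-u)^\top\Sigma_k^{-1}(u_k-u)$. Then $\Pi_1\le N/2$ and $t_k^2\le\Pi_k$. As long as $\Pi_k\le3N$, relation (11) gives
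$$\Pi_{k+1}\le\Pi_k-2t_k+1+\frac{(t_k-1)^2}{\sqrt{3N}}\le\Pi_k-t_k+2\le\Pi_k-1+3\vartheta_k.$$
By induction $\Pi_k\le3N$ for $k\le N+1$. Summing gives $\sum_k\vartheta_k\ge N/6$, and so $\det\Gamma_{N+1}\le(4R^2/N)^me^{-\alpha N/6}$.

The bound on $\Pi_{N+1}$ places $Y'$ in the ellipsoid $(y-y_{N+1})^\top\Gamma_{N+1}^{-1}(y-y_{N+1})\le3N$. The volume of $Y'$ is at least that of a ball of radius $\delta R/2$. Therefore
$$(\delta R/2)^{2m}\le(12R^2)^me^{-\alpha N/6}.$$
As $\alpha\ge1/(3\sqrt N)$, this implies $\sqrt N\le36m\ln(7/\delta)$, a contradiction. The minimum is thus at most $2\eta$, and Lemma 3.1 gives $\operatorname{Gap}(\hat u)\le3\eta$.

It remains to count the work. There are at most $NJ\le108K+N$ steps (5), each with $O(n)$ operations. Updating $\Gamma_k^{-1}$ by the Sherman–Morrison formula, the rest of an iteration costs $O(m(n+m))$.

For Step 3, relation (11) bounds the upper left block of $\Sigma_k$ by $N\sigma^2I$ for $k\le N$. Hence $\|h_x\|\le2D$, and $|\ell_k|\le N^3\eta+V$ on $Q\times\mathcal Y$. The convex objective of Step 3 is
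$$\sum\theta_k\ell_k(c_0,0)+D\Big\|\sum\theta_kd_k\Big\|+\max_{y\in\mathcal Y_R}\Big(-\sum\theta_kw_k\Big)^\top y.$$
Forming the Gram matrix of the $d_k$ takes $O(nN^2)$ operations. The ellipsoid method then minimizes this objective over the simplex to accuracy $\eta$ in a number of operations polynomial in $N$ and $\ln(2+V/\eta)$. ∎

**Remark 3.2.** The part of this running time proportional to $1/\varepsilon$ involves no product with $A$. Up to an absolute constant, it is the cost of Tseng's method on $\mathcal X$ without the constraints.

Lemmas 3.3 and 3.4 use neither a Euclidean norm nor the linearity of the constraints. This gives the following extension.

**Theorem 3.4.** Let $\mathcal X$ be a known compact convex set in a finite-dimensional normed space, and let $\omega:\mathcal X\to[0,\Omega]$ be continuous and $1$-strongly convex with minimum $0$. Let $F=(F_1,F_2)$ be any monotone mapping on $\mathcal U=\mathcal X\times\mathcal Y$ such that, for all arguments,
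$$\|F_1(x,y)-F_1(x',y)\|_*\le L\|x-x'\|,\qquad F_2(u)^\top(y'-y'')\le V.$$
Then gap $\varepsilon$ is reached with $O(L\Omega/\varepsilon+M)$ evaluations of $F$. No continuity in $y$ is required.

**Proof.** Take $Q=\mathcal X$ and $Y=\mathcal Y$. At $u_k=(x_k,y_k)$, let $\bar x$ minimize $F_1(u_k)^\top x+L\|x_k-x\|^2$ over $\mathcal X$. Put $r=x_k-\bar x$ and $\bar u=(\bar x,y_k)$. Optimality provides a vector $s$ with
$$\|s\|_*=2L\|r\|,\qquad s^\top r=2L\|r\|^2,\qquad(s-F_1(u_k))^\top(\bar x-x)\ge0\quad\forall x\in\mathcal X.$$
The vector $d=s+F_1(\bar u)-F_1(u_k)$ satisfies $\|d\|_*\le3L\|r\|$ and $d^\top r\ge L\|r\|^2$. Hence $\ell(u)=d^\top(\bar x-x)+F_2(\bar u)^\top(y_k-y)$ is a $5L$-cut. Moreover $\ell(u)\ge F(\bar u)^\top(\bar u-u)\ge F(u)^\top(\bar u-u)$ on $\mathcal U$.

Run Algorithm 3.1 with $\eta=\varepsilon/2$ and $B=1+60L\Omega/\eta+2m\ln(1+V/\eta)$, and conclude as in Theorem 3.1. ∎

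## 4 Worst-case examples

In this section methods are deterministic and may perform unlimited computation. An output outside $\mathcal U$ is assigned infinite gap. We use the resisting-oracle technique of Nemirovsky and Yudin [18]. The bound for function values in Theorem 4.1 is classical. We include it because the same construction gives the bound for projections.

**Theorem 4.1.** Fix $L,D>0$, an integer $N\ge0$, and one of the oracles $f$ and $P_{\mathcal X}$. In sufficiently large dimension, every method making at most $N$ calls to that oracle has an instance, with $A=0$ and $b=0$, on which
$$\operatorname{Gap}(\hat u)\ge\frac{LD^2}{240(N+2)}.$$
For each fixed $0<\mu\le L/3$, there is likewise a $\mu$-strongly monotone instance with $\|\hat x-x^*\|\ge\frac D2e^{-2(N+1)\mu/L}$.

**Proof.** Let $q\in[1/2,1)$ and $\mu=\frac L4(q^{-1}-q)$. On $\mathbb R^\nu$ define the skew matrix $T$ by $(T\xi)_j=\xi_{j+1}-\xi_{j-1}$, with $\xi_0=\xi_{\nu+1}=0$. Consider
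$$(\mu I+\tfrac L4T)\xi=(\rho,0,\dots,0)^\top.\tag{12}$$
For $\rho=L/4$, the vector $(q^j)$ solves this system up to a residual of norm $Lq^{\nu+1}/4$, and the inverse matrix has norm at most $1/\mu$. Take $\nu$ large and rescale $\rho$ so that $\|\xi\|=D$. Then the part of $\xi$ with indices above $N+1$ has norm at least $Dq^{N+1}/2$.

*Function values.* Let $\mathcal X$ be the ball of radius $D$ about $0$, and let $f(x)=\mu x+\frac L4UTU^\top x-\rho v_1$, where $U$ has orthonormal columns $v_j$. After the $k$th query, choose $v_k$ orthogonal to all queries so far. At the end, choose the remaining columns orthogonal to all queries and to $\hat x$. The $k$th answer involves only $v_1,\dots,v_k$, so the answers are consistent.

*Projections.* Work in a complex space, regarded as a real one. Fix a unit vector $e_1$ and the known mapping $f(x)=\mu x+\frac L2\mathrm ix-\sqrt2\rho e_1$. For complex-orthonormal $e_1,\dots,e_{\nu+1}$, let $U$ have the real-orthonormal columns $v_j=(e_j+\mathrm ie_{j+1})/\sqrt2$. Let $\mathcal X$ be the ball of radius $D$ in their real span. Then $U^\top f(U\xi)=0$ is exactly (12), and $P_{\mathcal X}[z]$ is the radial truncation of $UU^\top z$.

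After the $k$th query, choose $e_{k+1}$ complex-orthogonal to all queries so far. Choose the remaining vectors complex-orthogonal to all queries and to $\hat x$. The $k$th answer involves only $e_1,\dots,e_{k+1}$.

In both cases $f$ is $L$-Lipschitz, $x^*=U\xi$, and $\hat x\perp v_j$ for $j>N+1$. Thus $\|\hat x-x^*\|\ge Dq^{N+1}/2$. Since $q\ge e^{-2\mu/L}$, the second assertion follows. Testing the gap at $(\hat x+x^*)/2$ gives $\operatorname{Gap}(\hat u)\ge\mu\|\hat x-x^*\|^2/4$. For $q=1-1/(N+2)$ we have $q^{N+1}\ge1/e$ and $\mu\ge L/(2N+4)$, which gives the first assertion. ∎

The term $M$ needs a separate argument, because a projection reveals more than a separating hyperplane does. We start from a version of the cube construction in [18]. Write $h(G,\nu)=\max_{a\in G}\nu^\top a$.

**Lemma 4.1.** Let $m\ge2$ and $P\ge1$ be integers, $N=P(m-1)$ and $\chi=24^{-P}/\sqrt m$. Given $\nu_1,\dots,\nu_N\in\mathbb R^m$ one at a time, one can construct polytopes $G_0\subset\dots\subset G_N$ in the ball of radius $\sqrt{17}$ about $0$, with $G_k$ depending only on $\nu_1,\dots,\nu_k$, such that:

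(a) $h(G_k,\nu_k)=h(G_N,\nu_k)\ge0$ for $1\le k\le N$;

(b) $h(G_N,\pi)\le-\chi$ for some unit vector $\pi$.

**Proof.** Identify $a\in\mathbb R^m$ with the affine function $\xi\mapsto a^\top(\xi,1)$ on $\mathbb R^{m-1}$. Each $G_k$ is the convex hull of a growing list of functions, starting with all $\pm\xi_i-4$. Put $r_p=4^{-p}$, $l_p=\frac12\sum_{j=p}^{P-1}24^{-j}$ and $o_0=0$.

There are $P$ phases $p=0,\dots,P-1$, each of $m-1$ steps. At the first step of phase $p$, add all the functions
$$l_p+6^{-p}\big(\pm(\xi-o_p)_i-2r_p\big).\tag{13}$$
At each step $k$, if the last coordinate of $\nu_k$ is positive, rescale it to $\nu_k=(\xi^k,1)$. Choose an index $i$, unused in this phase, that maximizes $|(\xi^k-o_p)_i|$, and let $\sigma_i\in\{\pm1\}$ be the sign of that entry. For other $\nu_k$, choose any unused index and any sign. Add the function
$$l_p+6^{-p}\sigma_i(\xi-o_p)_i.\tag{14}$$
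At the end of the phase put $o_{p+1}=o_p-r_p\sigma$.

Since $\|o_p\|_\infty\le4/3$, every listed function has slope of $\ell_1$-norm at most $1$ and constant term in $[-4,4]$. This gives the radius bound. It also gives (a) when the last coordinate of $\nu_k$ is nonpositive, since the maximum is then attained on $G_0$ and is nonnegative.

For the other steps, let $E_p(\xi)=l_p+6^{-p}\|\xi-o_p\|_\infty$. This function majorizes those added in phase $p$, and
$$E_{p+1}(\xi)\le l_p+6^{-p-1}(\|\xi-o_p\|_\infty-2r_p).\tag{15}$$
Hence $E_p\ge E_{p+1}\ge\dots\ge E_P\ge0$. At $\xi^k$, the new function (14) is at least $l_p$ and at least every later function of the same phase. By (15), the maximum of (13) and (14) there is at least $E_{p+1}(\xi^k)$. This proves (a).

Finally, $\|o_P-o_{p+1}\|_\infty\le r_p/3$. So every function of phase $p$ takes at $o_P$ a value at most $l_p-\frac23\,24^{-p}\le-3\cdot24^{-P}$. The last bound also holds for the initial functions. Normalizing $(o_P,1)$, whose norm is at most $2\sqrt m$, gives (b). ∎

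**Theorem 4.2.** Let $m,P,N,\chi$ be as in Lemma 4.1, let $n\ge m+2N+2$, and let $D,V>0$. Consider a method that knows $f$ completely and makes at most $N$ projections onto $\mathcal X$.

(a) On some instance with $f=0$, $\operatorname{Gap}(\hat u)\ge V\chi/20$.

(b) If $\mu>0$, $D\ge4\varepsilon\sqrt{N+1}$ and $V\chi\ge80\mu\varepsilon^2(N+1)$, then on some instance with $f(x)=\mu x$ we have $\|\hat x-x^*\|\ge2\varepsilon$.

In both cases the constraints are equalities, and $\mathcal Y$ is a ball containing a Lagrange multiplier.

**Proof.** Write $x=(a,\zeta)\in\mathbb R^m\times\mathbb R^{n-m}$, and let $Ax=a$, $b=0$. Put $\delta=\chi/(2N+2)$ and $s=100/\delta$. With $\mathbb B$ the unit ball, define
$$H_k=G_k+(N+1-k)\delta\,\mathbb B\quad(0\le k\le N),\qquad H_{N+1}=\{0\}.$$
These sets lie in $5\mathbb B$, and $\pi^\top a\le-\chi/2$ on $H_0,\dots,H_N$. For orthonormal $e_1,\dots,e_{N+1}\in\mathbb R^{n-m}$, put $\zeta_j=s(e_1+\dots+e_j)$, $\zeta_0=0$, and
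$$\mathcal X_k=\operatorname{conv}\bigcup_{j\le k}H_j\times\{\zeta_j\},\qquad\mathcal X=\mathcal X_{N+1}.$$
Fix $c_0\in\mathcal X_0$. The set $\mathcal X$ lies within distance $2s\sqrt{N+1}$ of $c_0$. We rescale at the end.

On the $k$th query $z$, choose $e_k$ orthogonal to the $\zeta$-parts of all queries so far. Let $x^0=P_{\mathcal X_{k-1}}[z]$, give $\nu_k=A(z-x^0)$ to Lemma 4.1, and answer $x^1=P_{\mathcal X_k}[z]$. At the end, choose $e_{N+1}$ orthogonal to the $\zeta$-parts of all queries and of $\hat x$. We claim that $x^1=P_{\mathcal X}[z]$.

Write $x^1=(1-t)x'+t(a,\zeta_k)$ with $x'\in\mathcal X_{k-1}$, $a\in H_k$ and $t\in[0,1]$. Take any $a'\in H_{k-1}$ and put $\tilde x=(1-t)x'+t(a',\zeta_{k-1})\in\mathcal X_{k-1}$. Two applications of (2), and the orthogonality of $z-x^0$ to $(0,e_k)$, give
$$\|x^1-x^0\|^2\le(z-x^0)^\top(x^1-x^0)\le(z-x^0)^\top(x^1-\tilde x)=t\,\nu_k^\top(a-a')\le10t\|\nu_k\|.$$
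The $e_k$-component shows that $\|x^1-x^0\|\ge st$. Hence $\nu=A(z-x^1)$ satisfies $\|\nu-\nu_k\|\le10\|\nu_k\|/s$.

Let $a^\circ$ maximize $\nu_k^\top a$ over $H_k$. For $j>k$ and $a\in H_j$, Lemma 4.1(a) gives $\nu_k^\top(a-a^\circ)\le-\delta\|\nu_k\|$. Therefore $\nu^\top(a-a^\circ)\le(100/s-\delta)\|\nu_k\|=0$. Since $z-x^1$ is orthogonal to $(0,\zeta_j-\zeta_k)$,
$$(z-x^1)^\top\big((a,\zeta_j)-x^1\big)\le(z-x^1)^\top\big((a^\circ,\zeta_k)-x^1\big)\le0.$$
So $x^1$ satisfies the projection inequality on all of $\mathcal X$, which proves the claim.

The only feasible point is $x^*=(0,\zeta_{N+1})$. By the choice of $e_{N+1}$, we have $\|\hat x-x^*\|\ge s$. If $\hat x\in\mathcal X$, then $\hat x\in\mathcal X_N$, and so $\|A\hat x\|\ge\chi/2$.

Now scale the whole construction by a factor $t>0$, and let $\mathcal Y$ be the ball of radius $R=V/(10t)$. The assumption on $V$ then holds.

For (a), choose $t=D/(2s\sqrt{N+1})$. Zero is a multiplier, and testing the gap with $x=x^*$ gives $\operatorname{Gap}(\hat u)\ge Rt\chi/2=V\chi/20$.

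For (b), choose $t=2\varepsilon/s$ and $y^*=R\pi$. At every generating point $x\ne x^*$ of the scaled set,
$$(\mu x^*-A^\top y^*)^\top(x-x^*)\ge-4\mu\varepsilon^2(N+1)+V\chi/20\ge0.$$
So $(x^*,y^*)$ solves VI$(F,\mathcal U)$, and $\|\hat x-x^*\|\ge ts=2\varepsilon$. ∎

**Corollary 4.1.** There is an absolute constant $C$ with the following property. If $m\ge2$, $K\ge C$, $V/\varepsilon\ge Cm$ and $n$ is sufficiently large, every deterministic method that guarantees gap $\varepsilon$ needs $\Omega(K)$ function values and $\Omega(K+M)$ projections in the worst case. Each bound holds even if the other oracle is free.

**Proof.** Theorem 4.1 gives both terms $\Omega(K)$. Apply Theorem 4.2(a) with the largest $P$ for which $V\chi/20>\varepsilon$. Since $V/(\varepsilon\sqrt m)\ge\sqrt{CV/\varepsilon}$, this $P$ is $\Omega(\ln(2+V/\varepsilon))$, and so $N=\Omega(M)$. ∎

## 5 Conclusions

On compact sets, $m$ linear constraints do not increase the order of the number of function values needed for a Lipschitz monotone variational inequality. They add $O(m\ln(2+V/\varepsilon))$ projections, and in the regime of Corollary 4.1 deterministic methods cannot do better. For equality and inequality constraints the running time is additive as well. We have not shown that the optimal counts of Theorem 3.1 can be combined with the low arithmetic cost of Algorithm 3.2. Lower bounds for randomized methods and numerical tests are also left for future work.
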